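# Cooperative Point Capture of an Equal-Speed Swarm using Asymptotically Two Well-Placed Pursuers per Evader

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A basic question in defence against a swarm is how many pursuers it takes to capture $M$ maneuvering evaders in open space. One faster pursuer can run them all down in turn, while no finite team of slower pursuers can force point capture of even one [1]. The count is therefore decided at equal speeds, which is the case studied here.

For one evader the answer is classical. Pshenichnyi [2] showed that capture in $\mathbb R^d$ can be forced exactly when the evader starts in the interior of the pursuers' convex hull. This takes $d+1$ pursuers, so private teams capture $M$ evaders with $(d+1)M$ pursuers. Capture of a single evader by $k$ different pursuers is governed by its half-space depth, the least number of pursuers lying ahead of it in any direction [3, 4].

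Much less is known for several evaders. Petrov and Petrov [5] showed that $N$ pursuers can capture on the order of $N\log N$ evaders, and no more, when the initial positions of *both* teams are chosen in the pursuers' favor. Capture conditions for given positions are available when the evaders use program (open-loop) strategies [6, 7] or share one control input [8]. In reach-avoid games, a standard method matches each evader to a pursuer or a small coalition [9–11]. Applied to capture in open space, one such matching again costs $d+1$ pursuers per evader.

Voronoi methods treat the evader's cell as the object to be controlled. Area minimization captures one evader [12, 13], and has been extended to several [14], in a bounded domain whose boundary keeps unattended evaders from getting away. Kumar and Ratnoo [15] work in the unbounded plane and prescribe the motion of the cell directly, without a bound on pursuer speed. They name multiple evaders in three dimensions as a direction for further work.

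This paper treats that problem at equal speeds, in every dimension $d\ge2$, with no restriction on how the evaders maneuver. The contributions are as follows:

1. Suppose all agents start in a ball of radius $R$, and every evader has, in every direction, at least $(1+\eta)M$ pursuers ahead of it by $\gamma R$. For fixed $\eta,\gamma>0$ and sufficiently large $M$, all evaders are captured within a time proportional to $R$ and independent of $M$. Up to the same margins, each is captured inside its Voronoi region of order $M$ (Theorem 1).
2. For a tightly clustered swarm and a sufficiently small capture radius, both the depth condition and the region are sharp up to these margins (Proposition 1). This is an asymptotic many-evader form of Pshenichnyi's criterion.
3. Suppose the pursuers may be deployed in advance, at unrestricted distances outside a ball in which the evaders then choose their starting points. For **every** $M$, the least number of pursuers that guarantees point capture lies between $2M+d-1$ and $2M+d^2-1$ (Theorem 2). The cost per evader thus tends to two in every dimension.

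Section II states the problem. Section III introduces the swarm's proximity region and shows what the evaders can guarantee. Section IV develops the pursuit policies, Section V evaluates two cases, and Section VI concludes.

## II. Problem Statement

There are $N$ pursuers $p_i$ and $M$ evaders $e_j$ in $\mathbb R^d$, $d\ge2$, with measurable velocity inputs satisfying

$$|\dot p_i|\le1,\qquad |\dot e_j|\le1. \tag{1}$$

Evader $j$ is captured when $|p_i-e_j|\le r_c$ for some $i$. *Point capture* means $r_c=0$. The following assumptions hold throughout:

- **(A1)** The space is unbounded and has no obstacles. Teammates may coincide.
- **(A2)** A captured evader leaves the game. All pursuers remain in it.
- **(A3)** The pursuers are controlled centrally and know the evaders' past and present positions and velocities. Formally, their paths up to time $t$ depend only on the evaders' paths up to $t$.
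- **(A4)** The evaders may use any inputs satisfying Eq. (1).

The policies below achieve point capture, and so apply for every $r_c\ge0$. If an evader is captured earlier than a policy intends, the policy carries on as though that evader had stopped where it was.

Write $B_R$ for the closed ball of radius $R$ about the origin and $[a]_+=\max(a,0)$. An *$h$-net* of a set is a finite subset within distance $h$ of each of its points.

## III. Swarm Proximity Region

### A. Higher-Order Proximity and Depth

Let all agents start in $B_R$. For a margin $\gamma$ of either sign, define

$$D_j^\gamma(z)=\#\{i:\ |p_i(0)-z|\le |e_j(0)-z|-\gamma R\}, \tag{2}$$

$$H_j^\gamma=\min_{|u|=1}\#\{i:\ (p_i(0)-e_j(0))\cdot u\ge\gamma R\}. \tag{3}$$

The set $\{z:D_j^0(z)<1\}$ is the open Voronoi cell of evader $j$ among the pursuers. Its *Voronoi region of order $k$* is $\{z:D_j^0(z)<k\}$, the set of points that fewer than $k$ pursuers can reach as early as it can. The number $H_j^0$ is its half-space depth [16].

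### B. Parallel Pursuit

A finite family of unit vectors $n_i$ is *$\beta$-spanning*, for $0<\beta\le1$, if $\max_i n_i\cdot v\ge\beta$ for every unit vector $v$.

Let $c$ be a path of speed at most one. A pursuer at $c+\ell n$, with range $\ell>0$ and unit line of sight $n$, performs *parallel pursuit* of $c$ by keeping $n$ fixed and setting

$$\dot\ell=-\lambda(n,\dot c),\qquad \lambda(n,v)=n\cdot v+\sqrt{(n\cdot v)^2+1-|v|^2}. \tag{4}$$

The next lemma is Pshenichnyi's argument [2].

**Lemma 1.** *Parallel pursuit has unit speed, and $\lambda(n,v)\ge2[n\cdot v]_+$. Suppose $k$ pursuers with ranges at most $L$ and $\beta$-spanning lines of sight all perform it. Then the sum of their ranges decreases at rate at least $\beta$, so one of them reaches $c$ within time $kL/\beta$.*

*Proof.* Equation (4) gives $|v-\lambda n|=1$ and $\lambda\ge n\cdot v+|n\cdot v|$. Some $i$ has $n_i\cdot v\ge\beta|v|$, and for it $\lambda\ge(\beta^2|v|^2+1-|v|^2)^{1/2}\ge\beta$. ∎

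### C. Guarantees for the Evaders

**Proposition 1.** *Let $0<\gamma<1$ and $T\ge1$, and let all agents start in $B_R$. Suppose every evader starts within $\gamma R/4$ of $e_1(0)$, every pursuer starts at least $\gamma R$ from $e_1(0)$, and $r_c\le\gamma^3R/(1000M^2T^2)$.*

*(a) For any $z$ with $|z-e_1(0)|\le TR$, the evaders can ensure that at least $M-D_1^{-\gamma}(z)$ of them come within $\gamma R$ of $z$ uncaptured.*

*(b) The evaders can ensure that at most $H_1^{-\gamma}$ of them are ever captured.*

*Proof.* Scale so that $R=1$ and put $x=e_1(0)$. Given a unit vector $u$, choose $u_1,\dots,u_M$ on a great circle through $u$, with $u_j$ at angle $j\psi$ from $u$ and $\psi=\gamma/(4MT)$. Then $|u_j-u|\le\gamma/(4T)$, and $u_j\cdot u_l\le1-\psi^2/4$ for $j\ne l$.

The evaders gather at $x$ at time $\gamma/4$, before any capture is possible. Evader $j$ then runs with velocity $u_j$. If pursuer $i$ captures it at $x+su_j$, then

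$$|p_i(0)-x-su_j|\le s+\gamma/2, \tag{5}$$

which forces $s\ge\gamma/4$. If the same pursuer captures another evader at $x+s'u_l$ with $s'\ge s$, then

$$s'-s+2r_c\ge(s'u_l-su_j)\cdot u_l\ge s'-s+s\psi^2/4.$$

This gives $r_c\ge\gamma^3/(512M^2T^2)$, contrary to assumption. Each pursuer therefore captures at most one evader.

For (a), write $z=x+s_0u$ with $0\le s_0\le T$. By Eq. (5), a capture with $s\le s_0$ requires $|p_i(0)-z|\le s_0+\gamma$.

For (b), take $u$ attaining $H_1^{-\gamma}$. Equation (5) gives $(p_i(0)-x)\cdot u_j\ge-\gamma/2$. Since $|p_i(0)-x|\le2$, it follows that $(p_i(0)-x)\cdot u\ge-\gamma$. ∎

## IV. Proposed Motion Policy

Both policies in this section use a team *behind* an evader to shape its Voronoi cell so that few escape directions remain. One pursuer *ahead* then closes the cell. The team behind is reused at a larger length scale, so each capture uses up only the pursuer ahead.

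### A. Motion of a Squad about a Virtual Leader

Fix $0<g<1/2$. Put $\beta=g/6$, take a $\beta$-net $U$ of the unit sphere, and set $T_1=8|U|/\beta$. Fix a horizon $T\ge T_1$ and define

$$\kappa=\frac{g}{4T}\le\frac\beta2,\qquad\theta=\frac{\kappa^2}8 .$$

Choose $(1-\theta)$-spanning unit vectors $a_1,\dots,a_m$ and put $\Lambda=18(m+1)/\theta$. Only now choose an integer $q\ge1$, so that $m$ does not depend on $q$. Set

$$s_1=\frac\delta\theta,\qquad s_{r+1}=\frac{2(1+\Lambda)}{\theta}s_r,\qquad\varepsilon=\frac{\theta\delta}2,$$

with $\delta>0$ so small that

$$(\Lambda+3)\sum_{r=1}^qs_r\le g/8. \tag{6}$$

A *leader* is a virtual path $c$ on $[0,T]$ of speed at most one. A *squad* is a finite set of pursuers, called *guards*, that start at $c(0)+L_in_i$ with $|n_i|=1$ and $g\le L_i\le3$.

Each guard performs parallel pursuit of $c$ until its range is $\delta$. It is then *armed* and holds the position $c+\delta n_i$. The first $m$ guards to be armed form the *screen*. Once the screen is complete, the squad plays $q$ consecutive rounds. Round $r$, starting at a time $t_0$ and with $s=s_r$, has three phases.

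1. **Forming.** During $[t_0,t_0+s]$, screen member $l$ moves to $c(t_0)+(1-\theta)sa_l$.

2. **Watching.** Member $l$ holds the position $o+(1-\theta)sa_l$, where
$$\dot o=w:=\frac{c-o}{s},\qquad o(t_0+s)=c(t_0). \tag{7}$$
This phase ends as soon as $|w|\le1/2$, or some armed guard that is neither in the screen nor retired has $n_i\cdot w\ge\kappa$.

3. **Strike.** At the start of this phase, one evader within $\varepsilon$ of $c$ may be *designated*. The screen and the triggering guard, if any, perform parallel pursuit of that evader and stop when it is captured. If no evader is designated, they stand still. In either case the phase lasts exactly $\Lambda s$, and the triggering guard then retires.

All ties are broken by a fixed rule. A guard becomes *spent* when it joins the screen or triggers a strike. The time of a strike means its starting time.

**Lemma 2.** *The squad policy satisfies Eq. (1). Every designated evader is captured during its strike, hence within time $g/8$. For given initial guard positions, the strike times up to $t$ depend only on $c$ up to $t$.*

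*Proof.* Suppose the screen starts round $r$ within $\theta s_r$ of $c$, as it does for $r=1$. Each member then travels at most $s=s_r$ while forming.

Watching begins at $\alpha=t_0+s$ with $|w(\alpha)|\le1$. Since $s\dot w=\dot c-w$,

$$w(t)=e^{-(t-\alpha)/s}w(\alpha)+\frac1s\int_\alpha^te^{-(t-\xi)/s}\,\dot c(\xi)\,d\xi . \tag{8}$$

Hence $|w|\le1$, so the screen has admissible speed and stays within $2s$ of $c$. After the strike it is within $2s+2\Lambda s=\theta s_{r+1}$ of $c$. This proves admissibility by induction. The rules that end the phases involve only $c$, which proves the last assertion.

It remains to prove capture. Let $v$ be a unit vector. At the start of a strike, some screen member $p$ satisfies

$$(p-c)\cdot v\ge s\big((1-\theta)^2-w\cdot v\big)\ge s\big(1-\kappa^2/4-w\cdot v\big). \tag{9}$$

If $|w|\le1/2$, the right side is at least $\theta s$. Otherwise the triggering guard has $n_i\cdot w\ge\kappa$. Then $|w-\kappa n_i|^2\le1-\kappa^2$, so

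$$w\cdot v\le1-\kappa^2/2+\kappa\,n_i\cdot v .$$

If $n_i\cdot v\le\kappa/8$, the right side of Eq. (9) is again at least $\theta s$. If $n_i\cdot v>\kappa/8$, the triggering guard itself has $(p-c)\cdot v\ge\theta\delta$.

The designated evader $e$ is within $\varepsilon=\theta\delta/2$ of $c$. So for every $v$ there is either a screen member with $(p-e)\cdot v\ge\theta s/2$ and $|p-e|\le3s$, or a triggering guard with $(p-e)\cdot v\ge\theta\delta/2$ and $|p-e|\le2\delta$. Unless $e$ is already captured, the lines of sight are therefore $\theta/6$-spanning. Lemma 1 gives capture within $(m+1)\,3s/(\theta/6)=\Lambda s$. ∎

The next lemma says that, apart from $m$ exceptions, each bisector the leader crosses by a margin costs it one strike.

**Lemma 3.** *The following hold for every leader.*

*(a) If at a time $t\le T$ at least $b$ guards satisfy*

$$|c(t)-c(0)-L_in_i|\le|c(t)-c(0)|-g, \tag{10}$$

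*then at least $\min(q,b-m)$ strikes occur strictly before $t$.*

*(b) If for each unit vector $u$ at least $b$ guards satisfy $n_i\cdot u\ge g/3$, then at least $\min(q,b-m)$ strikes occur in $[0,T_1]$.*

*Proof.* By Lemma 1, if $\tau$ is no later than the arming time of guard $i$, then

$$\int_0^\tau[n_i\cdot\dot c]_+\,dt\le L_i/2. \tag{11}$$

(a) Assume that fewer than $q$ strikes occur before $t$. Since the screen accounts for at most $m$ spent guards and each strike for at most one, it suffices to show that every guard satisfying Eq. (10) is spent before $t$.

With $x=c(t)-c(0)$, Eq. (10) gives

$$2L_i\,n_i\cdot x-L_i^2=|x|^2-|x-L_in_i|^2\ge g\big(|x|+|x-L_in_i|\big)\ge gL_i .$$

Thus $n_i\cdot x\ge(L_i+g)/2$. By Eq. (11), guard $i$ was armed at some $\tau<t$, and

$$n_i\cdot(c(t)-c(\tau))\ge g/2. \tag{12}$$

Suppose it is not spent before $t$. Then the screen was complete at $\tau$, and $[\tau,t)$ is covered by rounds. On the watching part of round $r$ inside this interval, $n_i\cdot w<\kappa$ and $\dot c=w+s_r\dot w$. So $n_i\cdot c$ increases there by at most $\kappa$ times the duration plus $2s_r$. The other two phases last $(1+\Lambda)s_r$ together. By Eq. (6), the total increase is at most $\kappa T+g/8=3g/8$, contradicting Eq. (12).

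(b) Suppose fewer than $\min(q,b-m)$ strikes occur in $[0,T_1]$. Then fewer than $b$ guards are spent by $T_1$. For each $u\in U$, select a guard that is unspent at $T_1$ and has $n_i\cdot u\ge2\beta$. The selected guards number at most $|U|$, and their directions are $\beta$-spanning.

No selected guard is armed before the screen is complete. By Lemma 1, this initial period lasts at most $3|U|/\beta$.

Let $W$ be the set of watching times in $[0,T_1]$, and let $W_i$ be the part of $W$ before guard $i$ is armed. On a watching phase of round $r$ that starts at $\alpha$, integrating Eq. (8) gives

$$\int_\alpha^{t}[n_i\cdot w]_+\le s_r+\int_\alpha^{t}[n_i\cdot\dot c]_+ .$$

Summing over rounds and using Eqs. (6) and (11) yields $\int_{W_i}[n_i\cdot w]_+\le2$.

At almost every time in $W$ we have $|w|>1/2$, so some selected guard has $n_i\cdot w\ge\beta/2\ge\kappa$. That guard must be unarmed, since watching has not ended. Hence $W$ has measure at most $4|U|/\beta$. Adding the forming and strike phases gives $T_1\le7|U|/\beta+g/8<T_1$, a contradiction. ∎

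### B. Capture from Given Initial Positions

Real evaders need not follow a common leader. At accuracy $\varepsilon$, however, there are only finitely many ways to move over $[0,T]$, and their number does not depend on $M$. A large swarm can therefore be handled by dividing the squads proportionally whenever it splits.

**Theorem 1.** *Let $d\ge2$ and $0<\gamma<1$. There is $T_0=T_0(d,\gamma)$ such that, for every $T\ge T_0$ and $0<\eta<1$, there is $M_0=M_0(d,\gamma,T,\eta)$ with the following property. For $M\ge M_0$, any $N$, and any initial positions in $B_R$, the pursuers have a single policy that ensures, for every integer $k\ge1$:*

*(a) At most $[(1+\eta)M-k]_+$ evaders $j$ visit, uncaptured and by time $TR$, a point $z$ with $D_j^\gamma(z)\ge k$.*

*(b) If $H_j^\gamma\ge k$ for all $j$, at most $[(1+\eta)M-k]_+$ evaders are uncaptured at time $T_0R$.*

*In particular, if $H_j^\gamma\ge(1+\eta)M$ for all $j$, then all evaders are captured by time $T_0R$, and evader $j$ remains in $\{z:D_j^\gamma(z)<(1+\eta)M\}$ until its capture.*

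*Proof.* Scale so that $R=1$. Put $g=\gamma/2$ and $h=\gamma/14$. Take $T_1$ and $m$ from Section IV.A and set $T_0=T_1+1$. Let $Y$ be an $h$-net of $B_1$, and choose

$$q\ge3(|Y|+m)/\eta. \tag{13}$$

Fix the corresponding $\varepsilon$. Both $\varepsilon$ and the duration of each strike are at most $g/8<h$.

Write $p_i^0,e_j^0$ for the initial positions. During a preliminary period of length $h$, each pursuer moves to a nearest point of $Y$. No visit counted in (a) occurs in this period, because $h<\gamma$. Restart the clock at its end.

*Step 1: Leaders.* Let $X$ be an $\varepsilon/3$-net of $B_2$ and $V$ an $\varepsilon/(3T)$-net of $B_1$. Put $\Delta=\varepsilon/3$, $t_l=l\Delta$ and $K=\lfloor T/\Delta\rfloor$.

The leader $c$ of an evader $e$ starts at a point of $X$ nearest to $e(0)$ and rests until $t_1$. On $[t_l,t_{l+1}]$, $1\le l\le K$, its velocity is a point of $V$ nearest to $(e(t_l)-e(t_{l-1}))/\Delta$. This velocity is known at $t_l$. Summing the rounding errors gives $|c(t_{l+1})-e(t_l)|\le2\varepsilon/3$. For $t\in[t_l,t_{l+1}]$ it follows that

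$$|c(t)-e(t)|\le(t_{l+1}-t)+2\varepsilon/3+(t-t_l)=\varepsilon. \tag{14}$$

A *group* consists of the undesignated evaders whose leaders have had the same starting point and the same velocities so far. Regard the whole swarm as one group just before time $0$. Groups split only at the times $t_0,\dots,t_K$, each into at most $F=\max(|X|,|V|)$ parts.

*Step 2: Squads.* Define $\sigma_K=0$ and $\sigma_{l-1}=F(\sigma_l+1)$ for $l=K,\dots,0$. Form

$$S=\lceil M/q\rceil+\sigma_{-1}$$

identical squads: if $N_y$ pursuers stand at $y\in Y$, each squad receives $\lfloor N_y/S\rfloor$ of them. Since $q$ and $\sigma_{-1}$ do not depend on $M$, we can choose $M_0$ so that

$$qS\le(1+\eta/3)M\qquad\text{for }M\ge M_0. \tag{15}$$

A squad assigned to a group plays the policy of Section IV.A about that group's leader. Its members start within distance $3$ of $c(0)$. Those closer than $g$ stay idle, and the rest are its guards. By Lemma 2, all squads of a group strike at the same times. At a strike they designate distinct members of the group, one per squad, for as long as members remain. Equation (14) permits this. If a split and a strike coincide, the split is processed first.

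We maintain the following invariant from the split at $t_l$ until the next split:

> A group with $x\ge1$ members that has undergone $r<q$ strikes has at least $x/(q-r)+\sigma_l$ squads.

It holds initially with $l=-1$. At the split at $t_l$, give $\lceil x'/(q-r)\rceil+\sigma_l$ squads to each part with $x'$ members. The total is at most $x/(q-r)+\sigma_{l-1}$, so enough squads are available. Each squad's past motion is consistent with its new leader.

At a strike, at least $x/(q-r)$ members are designated, so at most $x(q-r-1)/(q-r)$ remain. The invariant is preserved, and the $q$th strike leaves no members.

*Step 3: Survivors.* Let $Z_r$ be the set of evaders that undergo an $r$th strike and remain undesignated after it, and let $Z_0$ be the whole swarm. The groups that undergo an $r$th strike are disjoint subsets of $Z_{r-1}$. Each retains at most the fraction $(q-r)/(q-r+1)$ of its members. Hence

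$$|Z_r|\le(1-r/q)M,\qquad 0\le r\le q. \tag{16}$$

If a subset of $Y$ holds at least $k$ pursuers, each squad has at least $b=\lceil k/S\rceil-|Y|$ members starting in that subset. Put $r=\min(q,b-m)$. Equations (13) and (15) give

$$\Big(1-\frac rq\Big)M\le\Big[\Big(1+\frac\eta3\Big)M-\frac{k}{1+\eta/3}\Big]_+\le[(1+\eta)M-k]_+ . \tag{17}$$

If $r\le0$, the right side is at least $M$ and there is nothing to prove. Otherwise, it suffices to show that every evader counted in (a) or (b) belongs to $Z_r$.

*Step 4: Proof of (a).* Suppose evader $j$ visits $z$ uncaptured, with $D_j^\gamma(z)\ge k$. Let $t$ be the time of the visit, or the time of its designation if that is earlier. Its leader satisfies $|c(t)-z|\le2h$ and $|c(0)-e_j^0|\le2h$. If a pursuer counted by $D_j^\gamma(z)$ moved to $y\in Y$, then

$$|y-c(t)|\le|p_i^0-z|+3h\le|e_j^0-z|-\gamma+3h\le|c(0)-c(t)|-g .$$

In particular $|y-c(0)|\ge g$, so the squad members at $y$ are guards. Thus at least $b$ guards satisfy Eq. (10). By Lemma 3(a), at least $r$ strikes occur strictly before $t$, and evader $j$ is designated in none of them. Hence $j\in Z_r$.

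*Step 5: Proof of (b).* An evader $j$ that is uncaptured at time $T_0$ on the original clock has not been designated by time $T_1$ on the new one. If $(p_i^0-e_j^0)\cdot u\ge\gamma$, the corresponding $y$ satisfies $(y-c(0))\cdot u\ge\gamma-3h\ge g$. The squad members at $y$ are therefore guards with $n_i\cdot u\ge g/3$. There are at least $b$ such guards for every $u$, so Lemma 3(b) gives $j\in Z_r$. ∎

**Remark 1.** Under the hypotheses of Proposition 1, and for $M\ge M_0$, the number of captures the pursuers can guarantee lies between $\min(M,\min_jH_j^\gamma-\eta M)$ and $\min(M,H_1^{-\gamma})$. Up to these margins, no coordinated maneuver serves a clustered swarm better than fanning out along straight lines.

**Remark 2.** Theorem 1 is asymptotic. For fixed $d,\gamma,T$, the threshold $M_0$ given by the proof is doubly exponential in $1/\eta$. The next result holds for every $M$.

### C. Capture from a Chosen Deployment

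Suppose the pursuers are first placed at distance at least $2$ from the origin, and the evaders then choose any starting points in $B_1$. Let $N^*(M,d)$ be the least $N$ for which some placement and policy guarantee point capture of all $M$ evaders.

The next lemma adapts the radial strategy of the lion-and-man problem [17] to a team.

**Lemma 4.** *For $0<\omega<1$ there are $C,\beta_0>0$, depending only on $\omega$ and $d$, with the following property. Suppose $d$ pursuers and an evader start in $B_\rho$. Within time $C\rho$, the pursuers can either capture the evader or lock it along some unit axis $u$. Here "lock" means that their lines of sight, together with any unit vector $n$ satisfying $n\cdot u\ge\omega/2$, are $\beta_0$-spanning. A lock can be held indefinitely with the same axis.*

*Proof.* Choose $\phi\in(0,\pi/2)$ with $(d-1)\tan\phi\le\omega/4$. The pursuers gather at the origin at time $\rho$, when $|e|\le2\rho$. If $e=0$, it is captured.

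Otherwise put $u=e/|e|$, and let $b_1,\dots,b_d$ be the vertices of a regular simplex inscribed in the unit sphere of $u^\perp$. Transport them by $\dot b_i=-(b_i\cdot\dot u)u$. This preserves $b_i\cdot u=0$ and all inner products $b_i\cdot b_l$. Let

$$p_i=x\,(u\cos\phi+b_i\sin\phi),\qquad\dot x=\sqrt{1-x^2|\dot u|^2}, \tag{18}$$

starting from $x=0$ and continuing until $x=|e|\cos\phi$. The vector in parentheses has unit length and speed at most $|\dot u|$, so $|\dot p_i|\le1$.

The evader's speed bound reads $(d|e|/dt)^2+|e|^2|\dot u|^2\le1$. While $x\le|e|\cos\phi$, it implies that Eq. (18) is well posed, with $\dot x\ge\sin\phi$ and $\dot x\ge d|e|/dt$. Hence $x(1-\cos\phi)\le|e|-x\le2\rho$. Equality $x=|e|\cos\phi>0$ is therefore reached within a further time $2\rho/(\sin\phi\,(1-\cos\phi))$.

At that moment the lines of sight are $n_i=-u\sin\phi+b_i\cos\phi$. Freeze $u$ and the $b_i$. The pursuers preserve these lines of sight by copying the evader's velocity.

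Suppose a unit vector $v=\alpha u+y$, with $y\perp u$, has $n_i\cdot v\le0$ for all $i$. The simplex has inradius $1/(d-1)$, so $|y|\le\alpha(d-1)\tan\phi$, and therefore $|v-u|\le\omega/4$. Any unit $n$ with $n\cdot u\ge\omega/2$ then has $n\cdot v>0$. Thus $\max(n\cdot v,\max_in_i\cdot v)>0$ for all admissible $u,b_i,n$ and all unit $v$. These range over a compact set, which gives $\beta_0$. ∎

**Theorem 2.** *For every $d\ge2$ and $M\ge1$,*

$$2M+d-1\ \le\ N^*(M,d)\ \le\ 2M+d^2-1. \tag{19}$$

*Proof.* *Lower bound.* We use the hemisphere count familiar from Gale's lemma [18]. Some hyperplane through the origin contains at least $\min(N,d-1)$ pursuers. One of its open sides, $\{x\cdot u>0\}$ with $|u|=1$, therefore contains at most $[N-d+1]_+/2$ pursuers.

Start the evaders at distinct points of $B_1\cap\{x\cdot u=1/2\}$ and give them all velocity $u$. Only pursuers starting on that open side can capture them. None can capture two, because $|e_j(t)-e_l(t')|>|t-t'|$ for $j\ne l$. Capture of all evaders thus requires $N-d+1\ge2M$.

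*Deployment.* Place $d^2-1$ pursuers at the vertices of $d-1$ regular simplices of circumradius $2d$ centered at the origin. Each simplex has inradius $2$, so its lines of sight from any point of $B_1$ are $1/(2d+1)$-spanning. By Lemma 1, the simplices capture $\min(M,d-1)$ evaders within a fixed time. We may therefore assume $M\ge d$, and number the remaining evaders $1,\dots,M'$, where $M'=M-d+1$.

Choose unit vectors $f_1,\dots,f_M$, any $d$ of which are linearly independent. By compactness there is $\omega\in(0,1)$ such that every unit vector $u$ satisfies

$$|u\cdot f_k|\le\omega\quad\text{for at most }d-1\text{ indices }k. \tag{20}$$

Take $C,\beta_0$ from Lemma 4. Choose $\rho_1$ so that $B_{\rho_1}$ must contain the evaders and the first $d^2-1$ pursuers at the end of the opening phase. Define

$$L_k=\frac{4(1+C)\rho_k}{\omega},\qquad\rho_{k+1}=L_k+\frac{2(d+1)L_k}{\beta_0}.$$

Place the other $2M$ pursuers in pairs at $\pm L_kf_k$. Pair $k$ waits until stage $k$ below.

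After the opening phase, divide the first $d^2-1$ pursuers into $d-1$ teams of size $d$, with $d-1$ left over. After stage $1$, one member of pair $1$ joins those left over to form a $d$th team.

*Stages.* Stage $k=1,\dots,M$ starts with all evaders and teams in $B_{\rho_k}$, and has two parts.

The first part lasts $C\rho_k$. If $k\le M'$, a free team captures or locks evader $k$ by Lemma 4. Earlier locks are held.

The second part lasts $2(d+1)L_k/\beta_0$. Call stage $k$ *good* for a locked evader if its axis satisfies $|u\cdot f_k|>\omega$. Among the locked evaders for which the stage is good, select the one with the **largest index**, if there is one.

The selected evader has $|e|\le(1+C)\rho_k$. Its lines of sight to $\pm L_kf_k$ therefore differ from $\pm f_k$ by at most $2|e|/L_k\le\omega/2$. One of them satisfies $n\cdot u\ge\omega/2$. That pursuer and the locking team have ranges at most $2L_k$, so by Lemma 1 they capture the evader within the allotted time. The team becomes free, and all other locks are held. At the end of the stage, pair $k$ and all evaders and teams lie in $B_{\rho_{k+1}}$.

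*Counting.* Suppose evader $j$ is still locked at the end of stage $k\ge j$. By Eq. (20), at least $k-j+2-d$ of the stages $j,\dots,k$ were good for it. In each of them, an evader of larger index was captured. Hence

$$\text{at least }k-j+2-d\text{ of the evaders }j+1,\dots,\min(k,M')\text{ have been captured.} \tag{21}$$

For $k\le M'$, apply Eq. (21) to the smallest index $j$ still locked. It shows that at most $d-1$ evaders remain locked after stage $k$. A team is therefore free for the next stage, and the policy is well defined by induction.

For $k=M=M'+d-1$, Eq. (21) would require $M'-j+1$ captures among $M'-j$ evaders. Thus no evader survives the last stage. ∎

## V. Illustrative Cases

The following cases are evaluated analytically, with $r_c=0$.

### A. Case 1: Pursuers Spread Evenly on a Sphere

Let $M\to\infty$ with $N/M\to\mu\in(0,\infty)$. The evaders start within $o(1)$ of the origin. The pursuers start on the unit sphere, and the fraction in each spherical cap converges uniformly to the cap's normalized area.

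The counts in Eqs. (2) and (3) are then counts of caps. Letting $M\to\infty$ and then $\gamma\to0$, the ratio $H_j^{\pm\gamma}/M$ tends to $\mu/2$. By Theorem 1 and Proposition 1, the largest fraction of the swarm whose capture can be guaranteed tends to $\min(1,\mu/2)$. For $\mu>2$ and large $M$, every evader is captured.

In the same limit, $D_j^{\pm\gamma}(\rho u)/M$ tends to $\mu$ times the normalized area of the cap $\{n:n\cdot u\ge1/(2\rho)\}$. For $\mu>2$, let $\rho^*$ be the radius at which this quantity equals one:

$$\rho^*=\frac1{2\cos(\pi/\mu)}\quad(d=2),\qquad\rho^*=\frac{\mu}{2(\mu-2)}\quad(d=3). \tag{22}$$

For fixed $\rho>\rho^*$ and large $M$, Theorem 1 captures the whole swarm inside $B_\rho$. For $\rho<\rho^*$, Proposition 1 lets a positive fraction leave $B_\rho$.

In three dimensions, three pursuers per evader thus capture a large swarm, with $\rho^*=3/2$, although three pursuers cannot force capture of a single evader. Four pursuers per evader give $\rho^*=1$. By comparison, an evader facing only its own regular tetrahedron of pursuers can approach radius $3/2$.

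### B. Case 2: Layered Deployment

Theorem 2 gives $2M+1\le N^*\le2M+3$ in the plane and $2M+2\le N^*\le2M+8$ in space. For $100$ evaders in three dimensions, the optimum lies between $202$ and $208$ pursuers, while private teams use $400$. In this construction, the outermost deployment radius and the capture-time bound grow at least exponentially with $M$.

## VI. Conclusion

This paper studied point capture of many independently maneuvering evaders by equally fast pursuers in unbounded space. With a freely chosen deployment, the required number of pursuers is $2M$ plus a term bounded in terms of the dimension alone. With given initial positions and large $M$, half-space depth slightly above $M$, held with a fixed margin, guarantees capture in bounded time and confines each evader, up to the margins, to its Voronoi region of order $M$. Both conclusions are asymptotically sharp for a clustered swarm. The exact additive term in Eq. (19) and a practical value of the threshold $M_0$ remain open.
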